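# Locating the Minimum Toll in Markov Decision Process Congestion Games at a Rate Independent of the Congestion Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP) congestion game with unknown costs, an authority can search for the toll that enforces $C$ affine population constraints by posting tolls and observing the violations. Existing guarantees for this search concern the dual value, the population distribution or the violation. We ask how many rounds are needed to locate the toll itself, meaning the least-norm Lagrange multiplier, to within distance $\eta$ when it lies in $[0,U]^C$. For separable, continuous, nondecreasing costs and exact equilibrium responses, we bound this number independently of the costs. With deterministic dynamics and capacity constraints, $O(C\log(U/\eta)+C^2\log C)$ rounds suffice on an unknown network of any size. The first term is optimal up to a factor $O(\log(C+1))$ for small $\eta$. Stochastic dynamics are provably harder. For a fixed number $C\ge2$ of capacity constraints, a fixed number $S>C$ of states, horizon $T$, and probabilities with common denominator $q>C$, the worst-case number of rounds is $\Theta(T\log q+\log(U/\eta))$ for small $\eta$. For non-separable costs, no deterministic method has a finite bound for $\eta<U/4$, even with two constraints and a strongly convex potential.

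## 1 Introduction

MDP congestion games model large populations, such as ride-share drivers, whose members follow the same stochastic dynamics and compete for the same resources [1]. Affine constraints on the population can be enforced by charging their Lagrange multipliers as tolls [2]. These multipliers depend on congestion costs that the authority rarely knows.

Li, Yu, Miguel, Calderone, Ratliff and Açıkmeşe [3] pose the problem of finding this *minimum toll* $\tau^\star$ when the costs are unknown and strictly increasing. They assume a strongly convex potential and run gradient ascent on the dual function $d$. Their guarantee for the average toll $\bar\tau^k$ is a bound on $d(\tau^\star)-d(\bar\tau^k)$.

Such a bound does not control $\|\bar\tau^k-\tau^\star\|_2$. Where players are insensitive to price, $d$ is nearly flat, and a badly wrong toll has a small dual gap and causes a small violation. The players still have to pay it. We therefore ask whether the toll itself can be located in a number of rounds that does not depend on the unknown costs.

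**Contributions.** The answer depends on the separability of the costs and on the randomness of the dynamics.

1. For separable, continuous, nondecreasing costs, we give an algorithm that observes only constraint violations and converges geometrically in distance to $\tau^\star$ under exact responses. Its rate depends only on the dynamics and the constraint matrix. If players use actions that are $\epsilon$-optimal in $Q$-value, the additional error is linear in $\epsilon$ and again independent of the costs (Theorem 1).
2. For deterministic dynamics and capacity constraints, neither the algorithm nor its number of rounds depends on the network (Corollary 1).
3. We prove a lower bound for randomized algorithms that know the dynamics and see the whole population. It holds for affine costs and separates stochastic from deterministic dynamics (Theorem 2, Corollary 2).
4. Under the strong convexity assumption of [3] alone, no deterministic algorithm locates $\tau^\star$ at any uniform rate (Theorem 3).

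We count tolling rounds only, and place no limit on computation between rounds.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 shows what one response reveals about $\tau^\star$. Section 5 gives the algorithm and Section 6 the lower bounds. Proofs are in the Appendix.

## 2 Literature Overview

Bhaskar, Ligett, Schulman and Swamy [4] introduced the model in which each query is a toll and each answer is an equilibrium. For a known network and polynomial latencies of bounded encoding length, they induce a given target flow with polynomially many queries, exactly for linear latencies and approximately otherwise. They also give a near-linear algorithm for series-parallel networks and a linear lower bound for parallel links. Roth, Ullman and Wu [5] use dual gradient steps to induce target responses under strong convexity. In our setting the target distribution is unknown, and the costs have no parametric form and no bounds on their slopes.

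Inexact dual methods [3,6] bound objective gaps and constraint violations, as do recent last-iterate results for constrained MDPs [7]. Cutting-plane methods drive the objective gap to zero geometrically from gradients alone, using the accuracy certificates of Nemirovski, Onn and Rothblum [8]. Turning a gap into a distance requires a growth constant, which here depends on the costs. It is classical that minimizers of general convex functions cannot be located at a uniform rate; see [9]. Theorem 3 realizes this obstruction inside the model of [3].

Distance guarantees are known under other kinds of access or structure. Hochbaum and Shanthikumar [10] locate minimizers of separable convex programs, given the constraint matrix and the ability to evaluate each summand at chosen points. Jiang [11] and Dadush, Végh and Zambelli [12] obtain exact solutions from separation oracles, for rational solution sets and for linear programs respectively. Our authority cannot evaluate any cost, $\tau^\star$ may be irrational, and $d$ need not be polyhedral.

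We borrow three ideas. Comparing two optima through conformal decompositions goes back to Rockafellar [13] and to the sensitivity analysis of Granot and Veinott [14]; it also underlies [10]. Replacing a vector by a well-conditioned one that has the same signs on short integer vectors is due to Frank and Tardos [15]. Our output rule is the certificate of [8]. The new step is to show that rounding the *observed violation* in this way gives a direction making a uniformly acute angle with $\tau^\star-\tau$, whatever the separable costs are.

## 3 MDP Congestion Game

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and vector inequalities are coordinatewise.

There are $S$ states and times $t=0,\dots,T$. Each of the $N=(T+1)S$ pairs $(t,s)$ has a finite nonempty action set. We write $e=(t,s,a)$ for a time-state-action triple and $E$ for the set of triples. For $t<T$, action $a$ leads from $s$ to $s'$ with probability $P_{ts'sa}$. Define $B\in\mathbb R^{N\times E}$ by

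$$(B^\top v)_{tsa}=v_{ts}-\sum_{s'}P_{ts'sa}\,v_{t+1,s'},$$

where the sum is absent for $t=T$. The feasible population distributions form the polytope

$$\mathcal Y=\{y\in\mathbb R_+^E : By=p\},$$

where $p$ holds the initial masses at $t=0$ and is zero for $t>0$.

The authority wishes to enforce $Ay\le b$, where $A$ has $C\ge1$ rows. We assume throughout that some $y\in\mathcal Y$ satisfies these constraints. We call them *capacity constraints* if the rows of $A$ are distinct and each constraint has the form $y_{tsa}\le b_i$ or $\sum_a y_{tsa}\le b_i$.

Given a cost vector $\ell(y)$ and a toll $\tau\in\mathbb R_+^C$, the $Q$-values are

$$Q_{tsa}=\ell_{tsa}(y)+(A^\top\tau)_{tsa}+\sum_{s'}P_{ts'sa}\min_{a'}Q_{t+1,s'a'},$$

again without the sum for $t=T$.

**Definition 1 ($\epsilon$-response).** A distribution $y\in\mathcal Y$ is an $\epsilon$-response to $\tau$ if $y_{tsa}>0$ implies $Q_{tsa}\le\min_{a'}Q_{tsa'}+\epsilon$. The $0$-responses, or exact responses, are the MDP Wardrop equilibria.

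**Assumption 1.** Each cost $\ell_e$ is a continuous nondecreasing function of $y_e$ alone.

This covers the affine costs of the ride-share model in [3], as well as constant costs. It gives the convex potential $F(y)=\sum_e\int_0^{y_e}\ell_e(u)\,du$.

The following facts are standard for any convex potential $F$ with $\nabla F=\ell$ [1,2]. The exact responses to $\tau$ are the minimizers in

$$d(\tau)=\min_{y\in\mathcal Y}\ F(y)+\tau^\top(Ay-b).$$

The set $\mathcal M$ of maximizers of $d$ over $\mathbb R^C_+$ is nonempty, closed and convex. By the Karush–Kuhn–Tucker theorem for linear constraints, $\tau\ge0$ belongs to $\mathcal M$ exactly when there are $y\in\mathcal Y$ and $v\in\mathbb R^N$ such that $\pi=B^\top v-A^\top\tau$ satisfies

$$\pi_e\le\ell_e(y)\ \text{ for all } e,\quad\text{with equality if } y_e>0, \tag{1}$$

$$Ay\le b,\qquad \tau^\top(Ay-b)=0. \tag{2}$$

Condition (1) says that $y$ is an exact response to $\tau$. Conditions (1) and (2) together imply that $y$ minimizes $F$ over $\mathcal Y$ subject to $Ay\le b$.

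**Definition 2 (Minimum toll).** The minimum toll $\tau^\star$ is the element of $\mathcal M$ of least norm.

When $\mathcal M$ is a single point, this is the toll targeted by the algorithm of [3]. Minimality here is among multipliers, not among all tolls with feasible responses.

**Problem 1.** The authority knows that $\tau^\star\in[0,U]^C$. In each round it posts a toll $\tau$ and observes $Ay-b$ for some $\epsilon$-response $y$. How many rounds does it need to output a point within distance $\eta$ of $\tau^\star$, in the worst case over the costs?

**Remark 1.** In [3], inexactness is measured by the potential gap. That notion permits no cost-independent guarantee. Let unit mass choose between an action of cost $U$ and an action capped at $1/2$, whose cost rises from $0$ to $U$ over an interval of length $\delta$ around $1/2$. Two such games can have minimum tolls $U/4$ and $3U/4$. Their potentials differ by at most $U\delta$, so every exact response in one has potential gap at most $2U\delta$ in the other.

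## 4 Improving Toll Directions

Tolls and the prices $\pi$ in (1) move together in the subspace

$$V=\{(r,w)\in\mathbb R^C\times\mathbb R^E:\ w=B^\top u-A^\top r\ \text{ for some } u\in\mathbb R^N\}.$$

It does not depend on the costs, and its dimension is at most $n=N+C$.

A nonzero vector of $V$ is *elementary* if its support is minimal under inclusion. Up to scaling there are finitely many elementary vectors. We use the following theorem of Rockafellar [13]: every $z\in V$ is a sum of at most $\dim V$ elementary vectors that *conform* to $z$. This means that each nonzero coordinate of a summand has the same strict sign as that coordinate of $z$.

**Definition 3 (Test set).** A *toll direction* is a vector $r/\|r\|$, where $(r,w)$ is elementary and $r\ne0$. A *test set* is a finite set $\mathcal R=-\mathcal R$ of unit vectors that contains every toll direction. Its *margin* is

$$\theta=\min\{\operatorname{dist}(0,\operatorname{conv}\mathcal R'):\ \emptyset\ne\mathcal R'\subseteq\mathcal R,\ 0\notin\operatorname{conv}\mathcal R'\}\in(0,1].$$

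We also put

$$\kappa=\max\{\|r\|/|w_e|:\ (r,w)\text{ elementary},\ w_e\neq0\}.$$

The toll directions themselves form a test set, determined by $P$ and $A$. For rational data the authority needs much less information. For an integer $H\ge1$, let $\mathcal R_H$ consist of the normalized nonzero integer vectors in $[-H,H]^C$.

**Proposition 1.**

(a) The margin of $\mathcal R_H$ is at least $C^{-1}(\sqrt C H)^{-C}$.

(b) For deterministic dynamics and capacity constraints, $\mathcal R_1$ is a test set and $\kappa\le\sqrt C$.

(c) Suppose that all transition probabilities are multiples of $1/q$, and that $A$ is an integer matrix whose columns have $1$-norm at most $m$, where $q,m$ are positive integers. Then $\mathcal R_H$ is a test set for $H=q^N(m+2)^n$, and $\kappa\le\sqrt C H$.

See App. A.1 for the proof.

**Definition 4 (Improving direction).** Given a toll $\tau$ and an observed violation $g=Ay-b$, a vector $r$ is *improving* if either $r^\top g>0$, or $r^\top g=0$ and $r^\top\tau<0$.

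For an exact response, concavity of $d$ places $\tau^\star-\tau$ in the halfspace $\{x:g^\top x\ge0\}$. Separability places it in a pointed cone.

**Proposition 2.** Let Assumption 1 hold, let $\mathcal R$ be a test set, and let $y$ be an $\epsilon$-response to $\tau\geq0$. Then $\tau^\star-\tau=x+\xi$, where $x$ is a nonnegative combination of improving vectors of $\mathcal R$ and $\|\xi\|\le n\kappa\epsilon$.

See App. A.2 for the proof.

## 5 Toll Location Algorithm

A cut with normal $g$ can spend arbitrarily many rounds refining the tolls to which players are most sensitive. We cut instead along the axis of the cone in Proposition 2.

**Algorithm 1 (Toll location).** *Input:* $U$, a test set $\mathcal R$, and a number of rounds $k\ge1$.

1. Set $K_0=[0,U]^C$.
2. For $j=0,\dots,k-1$:
   - Post the centroid $\tau^j$ of $K_j$ and observe $g^j=Ay^j-b$.
   - Let $\mathcal R^j$ be the set of vectors in $\mathcal R$ that are improving for $(\tau^j,g^j)$.
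   - Let $h^j$ be the shortest vector in $\operatorname{conv}\mathcal R^j$, rescaled to unit length.
   - Set $K_{j+1}=\{x\in K_j:(h^j)^\top(x-\tau^j)\ge0\}$.
3. Choose a probability vector $\lambda$ that minimizes $\max_{x\in K_0}\sum_j\lambda_j(h^j)^\top(x-\tau^j)$.
4. Return $\bar\tau^k=\sum_j\lambda_j\tau^j$.

Step 3 is a linear program. The algorithm does not use $\epsilon$.

**Theorem 1.** Let Assumption 1 hold, let $\tau^\star\in[0,U]^C$, and let $\mathcal R$ be a test set with margin $\theta$. If each $y^j$ is an $\epsilon$-response to $\tau^j$, then Algorithm 1 is well defined and

$$\|\bar\tau^k-\tau^\star\|\le\frac{\sqrt C\,U\,(2/3)^{k/C}+2n\kappa\epsilon}{\theta}. \tag{3}$$

See App. A.3 for the proof. The right side of (3) involves neither the costs, nor the population masses, nor $b$. Substituting Proposition 1 and using $\ln(3/2)>1/3$ gives explicit counts.

**Corollary 1.** In the setting of Theorem 1, let the responses be exact and let $0<\eta\le U/2$. If $\mathcal R_H$ is a test set, then Algorithm 1 with $\mathcal R=\mathcal R_H$ has error at most $\eta$ whenever

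$$k\ge3C\ln\frac{C^{3/2}U}{\eta}+3C^2\ln(\sqrt C H).$$

In particular, the following numbers of rounds suffice.

(a) For deterministic dynamics and capacity constraints: $O(C\log(U/\eta)+C^2\log C)$.

(b) In the setting of Proposition 1(c): $O\big(C\log(U/\eta)+C^2(N+C)\log(q(m+2))\big)$.

**Remark 2.** In case (a), the authority needs to know only $C$ and $U$, and from each response it reads only the signs of $r^\top g$ for $r\in\{0,\pm1\}^C$. In general, a valid $H$ need not be known. With exact responses and height $\lfloor\exp(k/(6C^2))\rfloor$, the error is at most $C^{(C+3)/2}U\exp(-k/(6C))$ as soon as $k\ge6C^2\ln H$.

**Remark 3.** Suppose that $F$ is also $\alpha$-strongly convex, as in [3], and let $y_\tau$ be the exact response to $\tau$. Adding the optimality conditions of $y_\tau$ and $y_{\tau^\star}$ gives $\|y_\tau-y_{\tau^\star}\|\le\|A\|\,\|\tau-\tau^\star\|/\alpha$. So (3) also controls the distribution and the violation induced by $\bar\tau^k$, although the algorithm never uses $\alpha$.

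**Remark 4.** The algorithm compares the real numbers $r^\top g$ with zero exactly, and $\mathcal R_H$ has size exponential in $C$. Our bound on the factor $1/\theta$ that multiplies $\epsilon$ is $C(\sqrt CH)^C$. The guarantee for inexact responses is therefore useful mainly when there are few constraints.

## 6 Limits of Toll Location

### 6.1 Stochastic dynamics

Fix $T\ge1$, $S>C$ and $\sigma\in(0,1]$. Unit mass starts in state $0$, where at time $0$ it has actions $0,1,\dots,C$. Every other time-state pair has one action.

- Action $i\ge1$ leads to state $i$.
- Action $0$, like the action of state $0$ at later times, stays in state $0$ with probability $\sigma$. Otherwise it moves to a uniformly random state in $\{1,\dots,C\}$.
- All states other than $0$ are absorbing.

Let $\bar y$ be the distribution in which the population splits equally among the initial actions. For $i=1,\dots,C$, cap the occupancy of state $i$ at time $T$ at its value under $\bar y$.

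**Theorem 2.** Let $0<\eta\le U/(900C)$. Consider a randomized algorithm that knows these dynamics and constraints, posts at most $k$ tolls, and sees each exact response in full. Suppose that for all separable, affine, strictly increasing costs with $\tau^\star\in[0,U]^C$, its output is within $\eta$ of $\tau^\star$ with probability at least $2/3$. Then

$$k\ge\frac{C\ln\dfrac{U}{900C\eta}+(C-1)\,T\ln\dfrac1\sigma}{\ln(C+1)}. \tag{4}$$

See App. A.4 for the proof.

**Corollary 2.** Consider Problem 1 under Assumption 1, with exact responses, capacity constraints, $S>C$, $T\ge1$ and $\eta\le U/(900C)^2$. The worst-case number of rounds, for deterministic or randomized algorithms, behaves as follows.

(a) Over deterministic dynamics, it is $\Omega(C\log(U/\eta)/\log(C+1))$ and $O(C\log(U/\eta)+C^2\log C)$, for all $S$ and $T$.

(b) Fix $S>C\ge2$. Over dynamics whose probabilities are multiples of $1/q$, for an integer $q>C$, it is $\Theta(T\log q+\log(U/\eta))$.

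(c) Over all dynamics, it is unbounded for every $C\ge2$, even when $T=1$.

See App. A.5 for the proof. Thus a longer horizon costs no additional rounds in a routing game, while in a stochastic game the number of rounds can grow linearly with it.

### 6.2 Non-separable costs

Now take $T=0$ and two states. Each has unit mass and two actions, and the first action of each state is capped at $1/2$.

**Theorem 3.** Let $U,\alpha>0$ and $k\geq1$. Consider a deterministic algorithm that posts at most $k$ tolls and sees each exact response in full. There is a $C^\infty$, $\alpha$-strongly convex potential for which $\mathcal M$ is a single point $\tau^\star\in(0,U)^2$ and the algorithm's output is at distance at least $U/4$ from $\tau^\star$.

See App. A.6 for the proof. So the dual-value bound of [3] cannot be turned into a uniform distance bound under the assumptions made there.

## 7 Conclusion

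For separable costs, the number of rounds needed to locate the minimum toll can be bounded in terms of the dynamics and the constraints alone. Strong convexity is neither necessary nor sufficient for such a bound. For deterministic dynamics with a fixed number of capacity constraints, the number of rounds has the same order as bisection, whatever the size of the network. Stochastic dynamics can force an additional term linear in the horizon.

The dependence on $C$ is not settled. Our bounds on the leading term differ by a logarithmic factor, and we do not know whether the additive term must be quadratic in $C$.

## References

[1] D. Calderone and S. S. Sastry. Markov decision process routing games. *ICCPS*, 2017.

[2] S. H. Q. Li, Y. Yu, D. Calderone, L. Ratliff and B. Açıkmeşe. Tolling for constraint satisfaction in Markov decision process congestion games. *ACC*, 2019.

[3] S. H. Q. Li, Y. Yu, N. Miguel, D. Calderone, L. J. Ratliff and B. Açıkmeşe. Adaptive constraint satisfaction for Markov decision process congestion games: Application to transportation networks. arXiv:1907.08912.

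[4] U. Bhaskar, K. Ligett, L. J. Schulman and C. Swamy. Achieving target equilibria in network routing games without knowing the latency functions. *FOCS*, 2014. arXiv:1408.1429.

[5] A. Roth, J. Ullman and Z. S. Wu. Watch and learn: Optimizing from revealed preferences feedback. *STOC*, 2016.

[6] I. Necoara and V. Nedelcu. Rate analysis of inexact dual first-order methods: Application to dual decomposition. *IEEE Trans. Automat. Control* 59, 2014.

[7] M. Lu, M. Q. Lin, M. Chen and S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694.

[8] A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.

[9] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.

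[11] H. Jiang. Minimizing convex functions with rational minimizers. arXiv:2007.01445.

[12] D. Dadush, L. A. Végh and G. Zambelli. On finding exact solutions of linear programs in the oracle model. *SODA*, 2022.

[13] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

[14] F. Granot and A. F. Veinott. Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10, 1985.

[15] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

[16] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

## A Appendix

### A.1 Proof of Proposition 1

(a) Let $c\ne0$ be the shortest vector in $\operatorname{conv}\mathcal R'$, where $\mathcal R'\subseteq\mathcal R_H$. Every $r\in\mathcal R'$ satisfies $c^\top r\ge\|c\|^2$. By Carathéodory's theorem, $c$ is therefore a convex combination of affinely independent points of $\mathcal R'$ on the hyperplane $c^\top r=\|c\|^2$. This hyperplane misses the origin, so the points are linearly independent.

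Write them as $z_i/\|z_i\|$ for $i=1,\dots,l$, where $l\le C$ and the $z_i$ are integer vectors of norm at most $\sqrt CH$. Order them so that the first has weight at least $1/C$. Let $D$ be the distance from $z_1$ to the span of the others. The Gram determinant of the $z_i$ is a positive integer, so Hadamard's inequality gives $D\prod_{i\ge2}\|z_i\|\ge1$. Hence

$$\|c\|\ge\frac{D}{C\|z_1\|}\ge\frac1{C(\sqrt CH)^C}.$$

(b) Given $(u,r)$, assign potentials to the nodes of an auxiliary graph as follows.

- There is a sink with potential $0$.
- Each $(t,s)$ has an entry node with potential $u_{ts}$.
- If row $i$ caps the occupancy of $(t,s)$, then $(t,s)$ has a separate exit node with potential $u_{ts}-r_i$. Otherwise its exit node is its entry node.
- If row $j$ caps the triple $e=(t,s,a)$, then $e$ has its own node, whose potential is that of the exit node of $(t,s)$ minus $r_j$. Otherwise the node of $e$ is that exit node.

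A row that has both forms is treated as an occupancy cap. Each $r_i$ is a difference of two node potentials. So is each $w_e$: it is the potential of the node of $e$ minus that of the entry node of its successor, or of the sink if $t=T$. As $(u,r)$ varies, the non-sink potentials take all values. Thus $V$ is the space of potential differences along the arcs of a directed graph.

Let $z\in V$ be elementary, with potentials $\phi$. Choose a threshold strictly between the endpoint potentials of an arc on which $z\ne0$. The indicator of the nodes where $\phi$ exceeds the threshold gives a nonzero $\{0,\pm1\}$-vector in $V$ whose support lies in that of $z$. By minimality it is proportional to $z$. Both claims follow.

(c) The space $V$ is the row space of

$$G=\begin{pmatrix}0&B\\ I&-A\end{pmatrix}.$$

Backward induction on $t$ shows that $B^\top u=0$ forces $u=0$, so $G$ has full row rank $n$.

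Let $z$ be elementary. The columns on which $z$ vanishes have rank exactly $n-1$, since otherwise we could impose one more zero and obtain a nonzero vector of smaller support. Choose a set $J$ of $n-1$ independent columns among them. Then $z$ is proportional to the vector of minors $\det(G_J,G_c)$, as $c$ ranges over all columns.

Each minor becomes an integer when multiplied by $q^N$. It has absolute value at most $(m+2)^n$, because each column of $G$ has $1$-norm at most $m+2$. So $z$ is proportional to an integer vector with entries at most $H$ in absolute value. Both claims follow. ∎

### A.2 Proof of Proposition 2

Let $v_{ts}=\min_aQ_{tsa}$, evaluated at $(y,\tau)$, and put $\pi=B^\top v-A^\top\tau$. For $e=(t,s,a)$ we have $\ell_e(y_e)-\pi_e=Q_{tsa}-v_{ts}$. Therefore

$$\pi_e\le\ell_e(y_e)\ \text{ for all }e,\qquad \ell_e(y_e)\le\pi_e+\epsilon\ \text{ if }y_e>0. \tag{A.1}$$

Let $(y^\star,\pi^\star)$ satisfy (1)–(2) with $\tau^\star$, and put $g^\star=Ay^\star-b$.

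If $y_e>y^\star_e$, then $\pi_e+\epsilon\ge\ell_e(y_e)\ge\ell_e(y_e^\star)\ge\pi^\star_e$. If $y^\star_e>y_e$, then $\pi_e^\star=\ell_e(y^\star_e)\ge\ell_e(y_e)\ge\pi_e$. Consequently

$$|\pi^\star_e-\pi_e|>\epsilon\ \Longrightarrow\ (\pi^\star_e-\pi_e)(y^\star_e-y_e)\ge0. \tag{A.2}$$

Write $(\tau^\star-\tau,\pi^\star-\pi)\in V$ as a sum of at most $n$ conforming elementary vectors. Call a summand $(r,w)$ *small* if $0<|w_e|\le\epsilon$ for some $e$. A small summand has $\|r\|\le\kappa\epsilon$. Let $\xi$ be the sum of the toll parts of the small summands, so that $\|\xi\|\le n\kappa\epsilon$. It remains to show that $r$ is improving whenever $(r,w)$ is not small and $r\ne0$.

Since $B(y^\star-y)=0$, we have $w^\top(y^\star-y)=-r^\top A(y^\star-y)=r^\top(g-g^\star)$. That is,

$$r^\top g=\sum_ew_e(y^\star_e-y_e)+\sum_ir_ig^\star_i. \tag{A.3}$$

Every term on the right is nonnegative:

- If $w_e\ne0$, conformity gives $|\pi^\star_e-\pi_e|\ge|w_e|>\epsilon$ with matching signs, and (A.2) applies.
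- If $g^\star_i\ne0$, then $g_i^\star<0$ and $\tau^\star_i=0$. So $\tau^\star_i-\tau_i\le0$, and conformity gives $r_i\le0$.

Thus $r^\top g\ge0$, and we are done unless $r^\top g=0$.

In that case every term of (A.3) vanishes. We claim that $\tau^\star-r\in\mathcal M$, as witnessed by $y^\star$ and $\pi^\star-w$.

First, $(\tau^\star-r,\pi^\star-w)$ belongs to $V$. By conformity it lies coordinatewise between $(\tau,\pi)$ and $(\tau^\star,\pi^\star)$. In particular $\tau^\star-r\ge0$. Condition (2) holds because $r_i=0$ whenever $g_i^\star\ne0$.

For (1), only coordinates with $w_e\ne0$ need checking, and there $y_e=y^\star_e$. If this common value were positive, (1) and (A.1) would give $|\pi^\star_e-\pi_e|\le\epsilon$, which is false. So $y_e=y^\star_e=0$. Both $\pi_e$ and $\pi^\star_e$ are then at most $\ell_e(0)$, and so is $\pi^\star_e-w_e$. This proves the claim.

Since $\tau^\star$ is the shortest vector in the convex set $\mathcal M$, the claim gives $r^\top\tau^\star\le0$. Conformity gives $r^\top(\tau^\star-\tau)\ge\|r\|^2>0$. Hence $r^\top\tau<0$, and $r$ is improving. ∎

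### A.3 Proof of Theorem 1

Grünbaum's theorem [16] states that a hyperplane through the centroid of a convex body leaves at least the fraction $\exp(-1)$ of its volume on each side. Each cut therefore retains a positive fraction of the volume, and this fraction is less than $2/3$.

*The cuts are defined.* By induction, $K_j$ has positive volume, so $\tau^j$ is interior to $K_0$ and is nonzero. The set $\mathcal R$ spans $\mathbb R^C$, because every $(r,-A^\top r)$ is a sum of elementary vectors. So some $r\in\mathcal R$ has $r^\top\tau^j\ne0$, and one of $\pm r$ is improving. Thus $\mathcal R^j\ne\emptyset$. Convex combinations of improving vectors are improving and $0$ is not, so $0\notin\operatorname{conv}\mathcal R^j$.

*The cuts make an acute angle with $\tau^\star-\tau^j$.* Let $c$ be the shortest vector in $\operatorname{conv}\mathcal R^j$. Every $r\in\mathcal R^j$ satisfies $c^\top r\ge\|c\|^2$, so $(h^j)^\top r\ge\|c\|\ge\theta$. By the triangle inequality, $(h^j)^\top x\ge\theta\|x\|$ for every nonnegative combination $x$ of $\mathcal R^j$. Proposition 2 and $\theta\le1$ now give

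$$(h^j)^\top(\tau^\star-\tau^j)\ge\theta\|\tau^\star-\tau^j\|-2n\kappa\epsilon. \tag{A.4}$$

*The certificate is small.* Put $\mu=(2/3)^{k/C}$ and fix $x\in K_0$. The subset $(1-\mu)x+\mu K_0$ of $K_0$ has larger volume than $K_k$. So for some $z\in K_0$, the point $x+\mu(z-x)$ is removed by some cut $j$. For that $j$,

$$(h^j)^\top(x-\tau^j)<\mu\,(h^j)^\top(x-z)\le\mu\sqrt C\,U.$$

By the minimax theorem, the vector $\lambda$ of Step 3 satisfies

$$\max_{x\in K_0}\sum_j\lambda_j(h^j)^\top(x-\tau^j)=\max_{x\in K_0}\min_j\,(h^j)^\top(x-\tau^j)\le\mu\sqrt C\,U.$$

Take $x=\tau^\star$ and apply (A.4):

$$\theta\|\bar\tau^k-\tau^\star\|\le\theta\sum_j\lambda_j\|\tau^j-\tau^\star\|\le\mu\sqrt C\,U+2n\kappa\epsilon.\qquad∎$$

### A.4 Proof of Theorem 2

*The games.* Put $\rho=\sigma^T$ and $Z=I-\frac{1-\rho}{C}\mathbf 1\mathbf 1^\top$. Then

$$\det Z=\rho,\qquad \mathbf 1^\top Z=\rho\,\mathbf 1^\top.$$

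Under toll $\tau$, the expected toll of initial action $i\geq1$ exceeds that of action $0$ by $(Z\tau)_i$.

For $x\in[0,U]^C$ and $\alpha>0$, let $\Gamma(x,\alpha)$ be the game with costs $\ell_e(y_e)=c_e+\alpha(y_e-\bar y_e)$. Here $c_e=-(Zx)_i$ for initial action $i\ge1$, and $c_e=0$ for all other triples. Adding one constant to all costs makes them positive without changing any response.

At $y=\bar y$, the $Q$-value of initial action $i$ exceeds that of action $0$ by $(Z(\tau-x))_i$. So $\bar y$ is an exact response to $\tau$ if and only if $\tau=x$. Since $A\bar y=b$, the pair $(\bar y,x)$ satisfies (1)–(2). The potential is strictly convex, so $\bar y$ is the only constrained minimizer. Hence $\mathcal M=\{x\}$.

*An ideal oracle.* For a hidden point $x\in\mathbb R^C$, the ideal oracle answers $\tau$ by putting the whole population on the smallest $i\in\{0,\dots,C\}$ that minimizes $(Z(\tau-x))_i$. The $0$-th coordinate is taken to be zero. Extend the algorithm arbitrarily to transcripts on which it is undefined.

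Draw $x$ uniformly from $[0,U]^C$. For a fixed random seed, only finitely many tolls can be posted against the ideal oracle, so almost surely no ties occur. The $\alpha$-terms change each $Q$-value by at most $\alpha(T+1)$. In the absence of ties, the run against $\Gamma(x,\alpha)$ therefore equals the run against the ideal oracle for all small $\alpha$. By dominated convergence, the algorithm succeeds against the ideal oracle with probability at least $2/3$.

Fix the seed. The answer sequences partition $\mathbb R^C$ into at most $(C+1)^k$ convex cells, and the output is constant on each. Call a cell *short* if its diameter is at most $40C\eta$, and *long* otherwise.

*Short cells have very small volume.* Let $\Lambda$ be a short cell. In the coordinates $s=Zx$, with $s_0=0$, it is defined by strict and weak inequalities on the differences $s_i-s_j$. So $Z\Lambda$ is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. For $s,s'\in Z\Lambda$, write $s\vee s'=Zx^+$ and $s\wedge s'=Zx^-$ with $x^\pm\in\Lambda$. Then

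$$\|s-s'\|_1=\mathbf 1^\top Z(x^+-x^-)=\rho\,\mathbf 1^\top(x^+-x^-)\le40C^{3/2}\rho\eta.$$

A $1$-norm ball of radius $R$ has volume $(2R)^C/C!$, and $C!\ge C^C\exp(-C)$. Hence $\operatorname{vol}(Z\Lambda)\le(218\sqrt C\rho\eta)^C$. Dividing by $\det Z$, we find that $x$ lies in a short cell with probability at most

$$\beta=(C+1)^k\,\rho^{C-1}\,(218\sqrt C\,\eta/U)^C.$$

*Long cells contain almost as much failure as success.* Let $\Lambda$ be a long cell with output $\hat x$. Choose $z\in\Lambda$ with $\|z-\hat x\|>20C\eta$, and put $\mu=2\eta/\|z-\hat x\|<1/(10C)$. Let $X$ be the set of points of $\Lambda\cap[3\eta,U-3\eta]^C$ within distance $\eta$ of $\hat x$.

The map $x\mapsto x+\mu(z-x)$ moves each point of $X$ by at most $3\eta$, so it sends $X$ into $\Lambda\cap[0,U]^C$. Each image point is at distance at least $2\eta-(1-\mu)\eta>\eta$ from $\hat x$, so the algorithm fails there. The image has volume $(1-\mu)^C\operatorname{vol}X\ge\frac9{10}\operatorname{vol}X$.

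*Conclusion.* The point $x$ falls outside $[3\eta,U-3\eta]^C$ with probability at most $6C\eta/U\le1/150$. Summing over cells and averaging over seeds gives

$$\frac23\le\Pr[\text{success}]\le\frac1{150}+\beta+\frac{10}9\Pr[\text{failure}]\le\frac1{150}+\beta+\frac{10}{27}.$$

Thus $\beta\ge1/4$, which implies $(C+1)^k\ge\rho^{1-C}\big(U/(900C\eta)\big)^C$. Taking logarithms gives (4). ∎

### A.5 Proof of Corollary 2

The upper bounds follow from Corollary 1, since capacity constraints allow $m=2$. For the lower bounds, the assumption on $\eta$ gives $\ln\frac U{900C\eta}\ge\frac12\ln\frac U\eta$.

For (a), take $\sigma=1$ in Theorem 2, which makes the dynamics deterministic.

For (b), put $j=\lfloor(q-1)/C\rfloor\ge1$ and $\sigma=1-Cj/q$. All transition probabilities are then multiples of $1/q$, and $1\le q\sigma\le C\le Cj$. Hence $1/\sigma\ge\max\{2,q/C\}$, so $\ln(1/\sigma)=\Omega(\log q)$ for fixed $C$.

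For (c), let $\sigma\to0$. ∎

### A.6 Proof of Theorem 3

For $i=1,2$, let $z_i\in[-\frac12,\frac12]$ be the mass on the capped action of state $i$, minus $\frac12$. The constraints are $z\le0$. We use potentials

$$F(y)=\Phi(z)+\frac{3\alpha}2\sum_{i=1}^2\Big(\sum_a y_{0ia}-1\Big)^2.$$

If $\nabla^2\Phi\succeq3\alpha I$, then $F$ is $\alpha$-strongly convex, because $3(u^2+(u+v)^2)\ge u^2+v^2$. The exact response to $\tau$ is the minimizer of $\Phi(z)+\tau^\top z$ over the square.

*Constants.* Before the run, choose $\delta\in(0,1/6)$ with $6\alpha\delta\le1$ and $36\alpha\delta\le U2^{-k-1}$. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and for $\omega>0$ put

$$\Psi(z)=\frac U2\,\chi(z_1/\delta)\,\omega\sin(z_2/\omega).$$

There is $c>0$, independent of $\omega$, such that $|\Psi_{11}|\le c\omega$, $|\Psi_{12}|\le c$ and $|\Psi_{22}|\le c/\omega$. Set $\omega=\alpha/c$ and $L=3\alpha+c/\omega+c^2/\alpha$.

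*The adversary.* Maintain an open interval $I$, initially $(0,U)$. If a posted toll has $\tau_1\in I$, replace $I$ by a longest component of $I\setminus\{\tau_1\}$. Then answer with

$$z_1=\begin{cases}\delta\big(2+\frac1{1+\tau_1}\big)&\text{if }\tau_1\le\inf I,\\[2pt] \delta\big(-3+\frac1{1+\tau_1}\big)&\text{if }\tau_1\ge\sup I,\end{cases}$$

and with $z_2$ equal to the projection of $(U/4-\tau_2)/L$ onto $[-\frac12,\frac12]$. Every answer has $2\delta\le|z_1|\le3\delta<\frac12$.

Let $s$ be the midpoint of the final interval, whose length is at least $U2^{-k}$. Consider the points $(z_1,-\tau_1)$ from all rounds, together with $(0,-s)$. By the choice of $\delta$, any two distinct such points are joined by a line of finite slope at least $6\alpha$. So there is a smooth function $\varphi$ with $\varphi''\ge5\alpha$ such that the graph of $\varphi'$ passes through all of them.

*Two consistent games.* Define

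$$\Phi^0(z)=\varphi(z_1)+\frac L2z_2^2-\frac U4z_2,\qquad\Phi^1=\Phi^0-\Psi.$$

For either function, the matrix $\nabla^2\Phi-3\alpha I$ has diagonal entries at least $\alpha$ and $c^2/\alpha$ respectively, and off-diagonal entries at most $c$ in absolute value. It is therefore positive semidefinite.

Every answer satisfies the optimality conditions for $\Phi^0$ by construction. It satisfies them for $\Phi^1$ as well, because $\Psi$ vanishes for $|z_1|>\delta$. So the algorithm sees the same responses and returns the same output in both games.

In both games $-\nabla\Phi(0)$ is positive, so $z=0$ is the unique constrained minimizer. Since $0$ is interior to the square, $\mathcal M=\{-\nabla\Phi(0)\}$. The two minimum tolls are thus $(s,U/4)$ and $(s,3U/4)$, and the common output is at distance at least $U/4$ from one of them. ∎
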